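# LSMB: A SHORT PROOF OF THE CONVEX COMBINATION THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Hallman and Gu that, in exact arithmetic and for any fixed shift, the LSMB iterate for $\min_x\|Ax-b\|_2$ is a convex combination of the LSQR and LSMR iterates. Until the Golub–Kahan process terminates, the three methods minimize quadratic forms on one hyperplane. Inverting the matrices of these forms gives a linear identity, from which the convex combination, its weights, and the minimum value can be read off. A two-sided inequality supplies the reduction of the exact objective to the LSMB subproblem, with the original bounds on its parameter. For the exact objective we also give a proof that uses only the normal equations.

**Key words.** least-squares problem, LSMB, LSQR, LSMR, Krylov subspace method, backward error

**AMS subject classifications.** 15A06, 65F10, 65F20

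## 1. Introduction.

We give a short proof of a theorem relating three methods that, given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, seek a solution of $\min_x\|Ax-b\|$ in the Krylov subspace

$$\mathcal K_k=\operatorname{Span}\{A^Tb,\ (A^TA)A^Tb,\ \dots,\ (A^TA)^{k-1}A^Tb\}.$$

Write $r=b-Ax$. The LSQR iterate $x^C$ minimizes $\|r\|$ over $\mathcal K_k$ [12], and the LSMR iterate $x^M$ minimizes $\|A^Tr\|$ [4]. The method LSMB of Hallman and Gu [8] fixes a real shift $\tilde\omega$ and aims to minimize

$$F(x)=\big\|(A^TA+\tilde\omega^2I)^{-1/2}A^Tr\big\|.\tag{1.1}$$

Their main result has two parts. First, on $\mathcal K_k$ the function $F$ belongs to a family of small subproblems indexed by a scalar $\tilde c$, for which there are computable bounds. Second, every subproblem in the family is solved by an explicit convex combination of $x^C$ and $x^M$.

We prove both parts, with the same bounds and the same weights. In suitable coordinates, the squared objectives of LSQR, LSMR, and LSMB are quadratic forms on one hyperplane, with matrices $I$, $N_M$, and $N_B$. These satisfy

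$$N_B^{-1}=\operatorname{diag}(1,\dots,1,\tilde c^{-2})+\tilde\omega^2N_M^{-1}.$$

The minimizer of a form, divided by the minimum value, is linear in the inverse matrix. The convex combination therefore appears on applying this identity to the normal vector of the hyperplane.

### 1.1. Overview.

Section 2 sets up the coordinates, and section 3 describes earlier work. Section 4 contains the proofs. Section 5 deduces the factor-$\sqrt2$ comparison of [8], and section 6 concludes.

### 1.2. Notation.

Arithmetic is exact and $\|\cdot\|$ is the 2-norm. The index $k\ge1$ is fixed and usually suppressed, and $e$ is the last standard basis vector of $\mathbb R^{k+1}$. Superscripts $C$, $M$, and $B$ refer to LSQR, LSMR, and LSMB.

We regard $S=A^TA+\tilde\omega^2I$ as an operator on $\operatorname{Range}(A^T)$, which contains $\mathcal K_k$ and $A^Tr$. There it is positive definite, so (1.1) makes sense even if $\tilde\omega=0$ and $A$ is rank deficient. The smallest nonzero singular value of $A$ is $\sigma$. Regularized problems are included by replacing $A$ and $b$ with $\binom{A}{\lambda I}$ and $\binom b0$.

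## 2. The Golub–Kahan process, LSQR, and LSMR.

### 2.1. Bidiagonalization.

The Golub–Kahan process [5] generates orthonormal vectors $u_j$ and orthonormal vectors $v_j$ by

$$\beta_1u_1=b,\quad \alpha_1v_1=A^Tu_1,\quad \beta_{j+1}u_{j+1}=Av_j-\alpha_ju_j,\quad \alpha_{j+1}v_{j+1}=A^Tu_{j+1}-\beta_{j+1}v_j.$$

We assume that it has not terminated, meaning that

$$\alpha_j>0\quad\text{and}\quad\beta_j>0\qquad(1\le j\le k+1).\tag{2.1}$$

We allow $\beta_{k+2}=0$. If (2.1) fails, then $\mathcal K_k$ is invariant under $A^TA$ and contains the minimum-norm least-squares solution. That vector is then the common minimizer of $\|r\|$, $\|A^Tr\|$, and $F$.

Put $U=(u_1,\dots,u_{k+1})$ and $V=(v_1,\dots,v_{k+1})$. Let $L$ be the lower bidiagonal matrix with diagonal $\alpha_1,\dots,\alpha_{k+1}$ and subdiagonal $\beta_2,\dots,\beta_{k+1}$. Let $V_k$ and $B_k$ consist of the first $k$ columns of $V$ and $L$. Then $\operatorname{Range}(V_k)=\mathcal K_k$, and the recurrences give

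$$AV_k=UB_k,\qquad A^TU=VL^T,\qquad \|AVy\|^2=\|Ly\|^2+\beta_{k+2}^2(e^Ty)^2.\tag{2.2}$$

### 2.2. A hyperplane of residuals.

As in LSQR, write $QL=R$, with $Q$ orthogonal and $R$ upper triangular with positive diagonal. Let $\underline\rho$ be the last diagonal entry of $R$, and let $\bar\phi=\beta_1e^TQe_1$. To $x=V_ky\in\mathcal K_k$ associate the vector $w=Q(\beta_1e_1-B_ky)$. By (2.2),

$$r=UQ^Tw,\qquad A^Tr=VR^Tw.\tag{2.3}$$

The columns of $QB_k$ are the first $k$ columns of $R$, which form a basis of $e^\perp$. Hence $x\mapsto w$ is an affine bijection from $\mathcal K_k$ onto

$$\mathcal H=\{w\in\mathbb R^{k+1}:e^Tw=\bar\phi\}.$$

The matrix $(\beta_1e_1,B_k)$ is triangular with diagonal $\beta_1,\dots,\beta_{k+1}$, so $w$ never vanishes. Thus $\bar\phi\ne0$, and by (2.3) neither $r$ nor $A^Tr$ vanishes on $\mathcal K_k$. We set

$$\hat\rho=\|A^Tr^M\|/\|r^C\|>0.$$

In the notation of [8], $R=\underline R_{k+1}$, $\bar\phi=\bar\phi_{k+1}$, and $w=\binom{f_k-R_ky}{\bar\phi_{k+1}}$.

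## 3. Earlier work.

The objective (1.1) comes from backward error analysis.

- In 1997, Karlson and Waldén [11] proposed an estimate of the least-squares backward error. For a weight $\tau>0$ on perturbations of $b$, it is $\omega F(x)/\|r\|$, where the shift is
$$\omega=\omega(x)=\|r\|/\sqrt{\tau^{-2}+\|x\|^2}.\tag{3.1}$$

- In 2010, Jiránek and Titley-Peloquin [10] used the Golub–Kahan process to obtain computable estimates of this kind for LSQR.

- In 2018, Hallman and Gu [8] froze the shift and proved the theorem considered here. Their reduction completes the Golub–Kahan bases to square orthogonal matrices and inverts a block matrix. They solve the subproblem through a second QR factorization and a QL factorization, and then compare the solution with update formulas for LSQR and LSMR. LSMB is also treated in Hallman's dissertation [7], which we have not been able to consult.

- In 2020, Cambier and Sarkar [3] studied the problem for a Hermitian matrix $H$ and an arbitrary subspace $\mathcal S$, a setting more general than ours. From a block formula for the difference of two minimizers, they showed that all minimizers lie in an affine space of dimension at most $\dim(\mathcal S+H\mathcal S)-\dim\mathcal S$. For a Krylov subspace this places them on a line. A further study of the injectivity of the map from shift to minimizer gives a second proof of convexity.

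The proofs below need no basis completion, block inversion, or injectivity argument, and no factorization beyond the one used to state the subproblem. Their tools are classical. Adding the inverses of positive definite matrices is the parallel addition of Anderson and Duffin [2]. The proof of Theorem 4.1 uses the variational description of a Schur complement [1], and its modification of one corner entry is familiar from Gauss–Radau quadrature [6]. The statements of Theorems 4.1 and 4.2 are due to Hallman and Gu; our contribution is the proofs.

## 4. LSMB.

### 4.1. The subproblem.

For $\tilde c>0$, put $D=\operatorname{diag}(1,\dots,1,\tilde c^{-1})$ and $\widetilde R=DR$. The LSMB subproblem [8, (4.5)] is to minimize

$$F_{\tilde c}(x)=\big\|(\widetilde R^T\widetilde R+\tilde\omega^2I)^{-1/2}R^Tw\big\|,\qquad x\in\mathcal K_k.\tag{4.1}$$

Our first theorem contains Theorems 4.1 and 4.2 of [8].

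**Theorem 4.1.** *Assume (2.1), and let $\tilde\omega\in\mathbb R$. There is a $\tilde\beta\in[0,\beta_{k+2}]$ such that $\widetilde B=\binom{L}{\tilde\beta e^T}$ satisfies*

$$V^TS^{-1}V=(\widetilde B^T\widetilde B+\tilde\omega^2I)^{-1},\qquad \sigma_{\min}(\widetilde B)\ge\sigma.$$

*For $\tilde c=\underline\rho/(\underline\rho^2+\tilde\beta^2)^{1/2}$ we have $F=F_{\tilde c}$ on $\mathcal K_k$ and $\sigma_{\min}(\widetilde R)\ge\sigma$. Moreover, $c_{k+1}\le\tilde c\le1$, where $c_{k+1}=\underline\rho/(\underline\rho^2+\beta_{k+2}^2)^{1/2}$.*

*Proof.* Let $G=(V^TS^{-1}V)^{-1}$ and $T=G-\tilde\omega^2I$. Given $y\in\mathbb R^{k+1}$, put $z=S^{-1}VGy\in\operatorname{Range}(A^T)$. Then $V^Tz=y$, and so

$$z^TSz=y^TGy=z^TSVy.$$

Thus $z$ is $S$-orthogonal to $Vy-z$, which gives $z^TSz\le(Vy)^TS(Vy)$. Subtracting $\tilde\omega^2\|y\|^2$ and using $\|z\|\ge\|y\|$, we obtain

$$\|Az\|^2\le y^TTy\le\|AVy\|^2.\tag{4.2}$$

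By (2.2), $Ly=LV^Tz=U^TAz$, so $\|Ly\|\le\|Az\|$. Hence (4.2) and the last relation of (2.2) give

$$0\le y^T(T-L^TL)y\le\beta_{k+2}^2(e^Ty)^2.$$

The matrix $T-L^TL$ is therefore positive semidefinite, and its first $k$ diagonal entries vanish. It follows that it equals $\tilde\beta^2ee^T$ with $0\le\tilde\beta\le\beta_{k+2}$, that is, $T=\widetilde B^T\widetilde B$. Now (4.2) also gives

$$\|\widetilde By\|\ge\|Az\|\ge\sigma\|z\|\ge\sigma\|y\|.$$

Finally, the last row of $R$ is $\underline\rho e^T$, so the stated $\tilde c$ gives $\widetilde R^T\widetilde R=R^TR+\tilde\beta^2ee^T=\widetilde B^T\widetilde B$. The remaining claims follow from this, from $A^Tr=VR^Tw$, and from the bounds on $\tilde\beta$. ∎

### 4.2. The convex combination.

The next theorem is the result of [8, sects. 4.3–4.4]. It holds for every $\tilde c>0$, so it covers the computable values used in the algorithm. With the value from Theorem 4.1, it describes the minimizer of $F$ itself.

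**Theorem 4.2.** *Assume (2.1). Let $\tilde\omega\in\mathbb R$ and $\tilde c>0$, and put*

$$\delta=(\tilde c^{-2}\hat\rho^2+\tilde\omega^2)^{1/2},\qquad \gamma=\tilde\omega^2/\delta^2\in[0,1).$$

*The unique minimizer of $F_{\tilde c}$ over $\mathcal K_k$ is*

$$x^B=(1-\gamma)x^C+\gamma x^M,$$

*and the minimum value is $\|A^Tr^M\|/\delta$.*

*Proof.* If $N$ is positive definite, then $w^TNw$ has a unique minimizer $w_N$ on $\mathcal H$, with minimum $\psi_N>0$. The gradient there is normal to $\mathcal H$, so $Nw_N=\lambda e$ for some $\lambda$. Multiplying by $w_N^T$ gives $\psi_N=\lambda\bar\phi$, and hence

$$\frac{w_N}{\psi_N}=\frac{N^{-1}e}{\bar\phi}.\tag{4.3}$$

By (2.3) and (4.1), the functions $\|r\|^2$, $\|A^Tr\|^2$, and $F_{\tilde c}^2$ are the forms with matrices

$$N_C=I,\qquad N_M=RR^T,\qquad N_B=R(R^TD^2R+\tilde\omega^2I)^{-1}R^T.$$

Denote their minimizers by $w^C,w^M,w^B$ and their minima by $\psi_C,\psi_M,\psi_B$. Inverting $N_B$ gives

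$$N_B^{-1}=D^2+\tilde\omega^2N_M^{-1}.$$

Apply this to $e$. Since $D^2e=\tilde c^{-2}N_C^{-1}e$, formula (4.3) yields

$$\frac{w^B}{\psi_B}=\tilde c^{-2}\,\frac{w^C}{\psi_C}+\tilde\omega^2\,\frac{w^M}{\psi_M}.\tag{4.4}$$

All three minimizers have last entry $\bar\phi\neq0$, and $\psi_M=\hat\rho^2\psi_C$. The last entry of (4.4) therefore reads

$$\frac1{\psi_B}=\frac{\tilde c^{-2}}{\psi_C}+\frac{\tilde\omega^2}{\psi_M}=\frac{\delta^2}{\psi_M},\tag{4.5}$$

which gives the minimum value. Multiplying (4.4) by $\psi_B$ gives $w^B=(1-\gamma)w^C+\gamma w^M$. The same relation holds for the iterates because $x\mapsto w$ is an affine bijection. ∎

This completes the proof of the theorem of Hallman and Gu.

To compare notation, their $\hat\rho_{k+1}$ is the last diagonal entry of the triangular factor $\bar R$ in the QR factorization of $R^T$. Since $N_M=\bar R^T\bar R$, the last entry of (4.3) gives $\psi_C=\bar\phi^2$ and $\bar\phi^2/\psi_M=\|\bar R^{-T}e\|^2=\hat\rho_{k+1}^{-2}$. Thus $\hat\rho=\hat\rho_{k+1}$, our $\gamma$ is the weight in [8, (4.12)], and our minimum is their $|\bar\phi_{k+1}|\hat\rho_{k+1}/\delta$.

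### 4.3. A proof without bidiagonalization.

For the exact objective $F$, the convex combination can be obtained with no coordinates at all. The following argument is independent of everything in sections 2, 4.1, and 4.2.

**Theorem 4.3.** *Let $\tilde\omega\in\mathbb R$, let $x^B$ minimize $F$ over $\mathcal K_k$, and suppose that $A^Tr^M\ne0$. Then $x^B=(1-\gamma)x^C+\gamma x^M$, where*

$$\gamma=\tilde\omega^2F(x^B)^2/\|A^Tr^M\|^2\in[0,1].$$

*Proof.* Write $H=A^TA$ and $s=A^Tr$. The bound on $\gamma$ holds because $\tilde\omega^2F(x^B)^2\le\tilde\omega^2F(x^M)^2\le\|s^M\|^2$. With $p=S^{-1}s^B$, the normal equations of the three problems are

$$s^C\perp\mathcal K_k,\qquad s^M\perp H\mathcal K_k,\qquad p\perp H\mathcal K_k.$$

So $q=\tilde\omega^2p-\gamma s^M$ is orthogonal to $H\mathcal K_k$. Both $s^B$ and $s^M$ differ from $A^Tb$ by elements of $H\mathcal K_k$, whence

$$q^TA^Tb=\tilde\omega^2p^Ts^B-\gamma\|s^M\|^2=0.$$

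Thus $q$ is orthogonal to $\operatorname{Span}\{A^Tb\}+H\mathcal K_k$, which contains $\mathcal K_k$. Now let $d=(1-\gamma)x^C+\gamma x^M-x^B\in\mathcal K_k$. Since $s^B=Hp+\tilde\omega^2p$,

$$Hd=s^B-\gamma s^M-(1-\gamma)s^C=Hp+q-(1-\gamma)s^C.$$

Each of the last three terms is orthogonal to $\mathcal K_k$, so $\|Ad\|^2=d^THd=0$. As $d\in\operatorname{Range}(A^T)$, we conclude that $d=0$. ∎

## 5. Error estimates.

Identity (4.5) also gives the bound of [8, sect. 5.5], which limits what LSMB can gain over the other two methods. Here, and only here, we use two published facts about LSQR and LSMR started from zero, that is, about CG and MINRES on the normal equations:

- The iterate $x_j^M$ is a convex combination of $x_{j-1}^M$ and $x_j^C$ [9, Thm. 7:2].
- The norms $\|x_j^C\|$ increase with $j$ [13, Thm. 2.1].

By induction, these imply $\|x^M\|\le\|x^C\|$.

**Corollary 5.1.** *Assume (2.1), let $\tilde c,\tau>0$, and let $x$ lie on the segment from $x^C$ to $x^M$. Put $\tilde\nu=\omega(x)F_{\tilde c}(x)/\|r\|$, with the shift $\tilde\omega=\omega(x)$ from (3.1). Then*

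$$\tilde\nu\ge\frac1{\sqrt2}\min\left\{\tilde c\,\omega(x^C),\ \frac{\|A^Tr^M\|}{\|r^M\|}\right\}.$$

*Proof.* Since $F_{\tilde c}(x)^2\ge\psi_B$, equations (4.5) and (3.1) give

$$\tilde\nu^{-2}\le\frac{\tau^{-2}+\|x\|^2}{\tilde c^2\|r^C\|^2}+\frac{\|r\|^2}{\|A^Tr^M\|^2}.$$

Convexity of norms gives $\|x\|\le\|x^C\|$ and $\|r\|\le\|r^M\|$. The right-hand side is therefore at most twice the inverse square of the stated minimum. ∎

## 6. Conclusion.

We have proved the theorem of Hallman and Gu from the inequality (4.2) and the identity $N_B^{-1}=D^2+\tilde\omega^2N_M^{-1}$. The first shows that the unexplored part of $A$ affects the objective through a single scalar. The second shows that, for every positive value of that scalar, the minimizer is a weighted average of the LSQR and LSMR iterates. As in [8], the minimization is for a fixed shift and in exact arithmetic.
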